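# Feudal Q-learning with a goal for every state explores in polynomial time: Non-stationary dynamics and learned representations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Feudal hierarchies; Exploration; Stochastic approximation

## Abstract

Convergence theorems for feudal Q-learning assume sufficient exploration. We prove that the hierarchy can supply this exploration itself. We consider two levels, geometric low-level episodes, a goal for every state and a fixed high-level discount factor. Both levels run ε-greedy Q-learning with suitably small constant parameters. In every finite Markov decision process, from any initial tables and along one trajectory, polynomially many steps make the expected average regret smaller than any prescribed accuracy. Regret is measured against the value that the high level can guarantee over near-optimal low-level policies. If the task reward is also a goal and the high-level discount is zero, the bound holds against the optimal value. It tolerates non-stationary dynamics. In the zero-discount case it also extends to discrete representations learned from the agent's own trajectory, by maximum likelihood over a finite class containing the true model. Counterexamples show that exponential time can be needed with fewer goals, fixed episode lengths, or a high-level discount close to one.

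## 1. Introduction

A reinforcement learning agent can only learn about states that it reaches. Q-learning finds the optimal values if it tries every action in every state infinitely often [20], but with ε-greedy actions it may wait exponentially long for its first reward [21]. The usual theoretical remedy is optimism [6,18]. A common practical remedy is a feudal hierarchy [5], in which a high level sets goals and a low level learns to achieve them. Experiments attribute much of the benefit of hierarchies to exploration [14].

Carvalho, Santos and Melo [2] analyzed the non-stationarity that arises when several parts of an agent learn at once. They proved that high-level Q-learning converges if the low-level policy converges and all state-goal pairs are visited infinitely often. They also proved that regularized Q-learning converges on convergent features if the data distribution is fixed. Both results take adequate data as given, and a flat learner with adequate data converges too. They leave open whether the hierarchy can learn, in reasonable time, something that the flat learner cannot.

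We show that it can, in their two-level model with geometric episodes, when there is a goal for every state.

(i) For a fixed high-level discount, ε-greedy feudal Q-learning with small constant parameters has small expected average regret after polynomially many steps, in every finite environment (Theorem 1). The benchmark is the value guaranteed over near-optimal low-level policies. We assume neither visitation, ergodicity nor convergence of the low-level policy, and the bound is linear in the deviation from stationarity.

(ii) The number of goals, the random episode lengths and the restriction on the high-level discount each matter. Without any one of them, learning can take exponential time (Theorem 2).

(iii) With the task reward among the goals and zero high-level discount, the same agent can run on a discrete representation that it learns from its own trajectory. Its regret against the optimal value is controlled by its prediction error on that trajectory. For maximum likelihood over a finite class containing the true model, the bound does not depend on the number of states (Theorem 3).

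The agent uses no bonuses, visit counts, planning or resets, and it does not share transitions between goals. The results therefore explain an exploration benefit of the hierarchy itself. Our polynomials have large degree: the contribution is the separation between polynomial and exponential time for this algorithm.

## 2. Background

**Notation.** We write $z_+=\max(z,0)$ and use $\mathbf 1\{\cdot\}$ for indicators. The total variation distance $\mathrm{TV}$ between two distributions is the largest difference between their expectations of a $[0,1]$-valued function.

### 2.1. Markov decision processes

A Markov decision process (MDP) $\mathcal M=(\mathcal X,\mathcal A,P,r,\gamma)$ has $n$ states, $m\ge2$ actions and rewards in $[0,1]$ with mean $r(x,a)$. We take $\gamma\in[1/2,1)$ and set $H=1/(1-\gamma)$. Values are normalized to lie in $[0,1]$:

$$v^\pi(x)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\;\Big|\;x_0=x\Big].$$

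The optimal values are $v^*$ and $q^*$. We write $P_af(x)=\sum_{x'}P(x'\mid x,a)f(x')$ and use the standard theory of discounted MDPs [15].

The regret over $T$ steps is $\mathbb E\sum_{t<T}(v^*(x_t)-r_t)$, as in [11]. By the Bellman equation and telescoping, it differs by at most $H$ from $H\,\mathbb E\sum_{t<T}(v^*(x_t)-q^*(x_t,a_t))$. Small average regret thus means that most actions are nearly optimal in the states where they are taken.

### 2.2. Reinforcement learning

To *update* a table entry $q(z)$ toward a target $Y$ is to replace it by $(1-\alpha)q(z)+\alpha Y$. The learning rate $\alpha\in(0,1]$ is constant. Q-learning updates $q(x_t,a_t)$ toward $(1-\gamma)r_t+\gamma\max_aq(x_{t+1},a)$.

An *ε-greedy* choice is uniform with probability $\epsilon$ and maximizes the table otherwise. Ties may be broken by any rule.

### 2.3. Convergently non-stationary environments

We allow the law of $(r_t,x_{t+1})$ to depend arbitrarily on the history $\mathcal G_t$ up to and including $a_t$.

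**Definition 1.** The *deviation* at time $t$ from a reference MDP $\mathcal M$ is

$$e_t=\big|\mathbb E[r_t\mid\mathcal G_t]-r(x_t,a_t)\big|+\mathrm{TV}\big(\mathbb P(x_{t+1}\in\cdot\mid\mathcal G_t),\,P(\cdot\mid x_t,a_t)\big)\le2.$$

In a convergently non-stationary environment (CNE) with converging dynamics [2], the transitions and mean rewards converge to those of some $\mathcal M$. Then $e_t$ is bounded by a deterministic sequence tending to zero. All true values below refer to the reference MDP.

## 3. Related work

The convergence results for feudal Q-learning in [2] and in Manenti and Iannelli [12] are asymptotic and assume infinite visitation. Jonsson et al. [7] give polynomial sample complexity for learning two levels in parallel. Their algorithm is model-based, optimistic and episodic. It also requires that low-level policies of nearly optimal value induce nearly the same high-level process. We know of no earlier polynomial bound for feudal Q-learning.

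For flat agents without optimism, Singh et al. [17] prove sublinear regret for online Q-learning, and Dann et al. [4] identify problems in which ε-greedy exploration is efficient. Dabney et al. [3] obtain efficient exploration from suitable options that are given in advance.

The closest idea is due to Xu et al. [22]: with sufficiently diverse tasks, the ε-greedy policy of one task explores for another. Their algorithm is episodic, calls an offline regression oracle on stored data, and trains each task on trajectories from the policies of all tasks. Our learner has only incremental updates, which can erase earlier progress. Each transition trains one goal, and the goals are chosen by a second learner whose environment need not converge.

Provable exploration with learned representations has used explicit policy covers or optimism [1,13,19,23]. Levine et al. [10] treat a single trajectory under deterministic latent dynamics.

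Several ingredients of our analysis have precedents. A goal for every state goes back to Kaelbling [8]. Dividing states into known and unknown ones comes from [9], and counting fixed-size value improvements comes from [18]. Here both are used only in the proof. Squared-norm potentials along a trajectory appear in the analysis of TD learning [16]. The likelihood and one-step-back arguments behind Theorem 3 follow [1,19].

## 4. Non-stationary dynamics

### 4.1. Feudal hierarchies

Let $\Omega$ be a set of $G$ goals. Each goal $\omega$ has a reward $r_t^\omega\in[0,1]$, which is either a fixed function of $(x_t,a_t,x_{t+1})$ or the task reward $r_t$. In the latter case we call it the *task goal*. The *state goal* $y\in\mathcal X$ has reward $\mathbf 1\{x_{t+1}=y\}$.

The low level keeps a table $q^\omega$ for each goal. The high level keeps a table $q^h$ on $\mathcal X\times\Omega$ and has discount $\beta\in[0,1)$, written $\gamma^h$ in [2].

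Let $b_0=1$. For $t\ge1$, let $b_t$ be a fresh coin that equals $1$ with probability $1-\gamma$ and $0$ otherwise. At time $t$, *feudal Q-learning* does the following.

1. If $b_t=0$, it keeps the goal $\omega_t=\omega_{t-1}$. If $b_t=1$, it ends the current episode, if there is one. When that episode began at time $t'$, it updates $q^h(x_{t'},\omega_{t'})$ toward
$$(1-\beta)(1-\gamma)\sum_{i=t'}^{t-1}r_i+\beta\max_\omega q^h(x_t,\omega).$$
It then begins a new episode by choosing $\omega_t$ ε-greedily from $q^h(x_t,\cdot)$.

2. It chooses $a_t$ ε-greedily from $q^{\omega_t}(x_t,\cdot)$ and updates $q^{\omega_t}(x_t,a_t)$ toward
$$(1-\gamma)r_t^{\omega_t}+\gamma\max_aq^{\omega_t}(x_{t+1},a).$$

An episode lasts $\tau$ steps, with $\mathbb P(\tau=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$. This is the stopping rule of [2, Assumption 1]. The high level discounts each time step by $\gamma+(1-\gamma)\beta$ on average, so $\beta=0$ reproduces the original objective.

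Let $\mathcal F_t$ be the history just before $b_t$ is drawn. It contains $x_t$, the low-level tables $q_t^\omega$, and the greedy action $g_t^\omega$ that each of them would choose at $x_t$. Histories may contain further information, provided that the agent's random draws are fresh. We write

$$V_t^\omega=\max_aq_t^\omega(x_t,a).$$

Policies that are equally good for a goal can have very different effects on the task. We therefore use a benchmark that does not depend on which of them is learned. Let $q^{*,\omega}$ and $v^{*,\omega}$ be the optimal values for goal $\omega$. For $\eta\in(0,1]$, set

$$\mathcal A_\eta(x,\omega)=\{a:\ q^{*,\omega}(x,a)\ge v^{*,\omega}(x)-\eta\}.$$

Define

$$(\mathsf L_\eta q)(x,\omega)=\min_\pi\mathbb E_\pi\Big[(1-\beta)(1-\gamma)\sum_{t<\tau}r_t+\beta\max_{\omega'}q(x_\tau,\omega')\;\Big|\;x_0=x\Big],\tag{1}$$

where $\pi$ ranges over stationary deterministic policies with actions in $\mathcal A_\eta(\cdot,\omega)$. This operator is a monotone $\beta$-contraction that preserves $[0,1]$-valued tables. If $q_\eta$ is its fixed point, we call $v_\eta(x)=\max_\omega q_\eta(x,\omega)$ the *guaranteed value*.

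**Proposition 1.**

1. *Suppose that every goal has a unique optimal action in every state and that $\eta$ is smaller than every positive action gap. Then $v_\eta$ is the optimal high-level value under the optimal low-level policy.*
2. *If $\Omega$ contains the task goal and $\beta=0$, then $v_\eta\ge v^*-\eta H$.*

**Proof.** In the first case, the minimum in (1) is over one policy. In the second, the expectation in (1) is $v^\pi(x)$. A policy whose actions are $\eta$-optimal for the task satisfies $v^\pi\ge v^*-\eta H$. □

In the first case, $q_\eta$ is the limit in [2, Theorem 1], up to normalization.

### 4.2. Example and main result

Consider a *lock* with states $1,\dots,n$ and initial state $1$. The action *forward* moves from $x$ to $\min(x+1,n)$, *stay* does nothing, and *reset* moves to $1$. Transitions into $n$ have reward one, and all others have reward zero.

Flat Q-learning with a zero table and uniform tie-breaking acts at random until its first reward. It is therefore rewarded within $T$ steps with probability at most $T(2/3)^{n-1}$.

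Now take a hierarchy with $H=n$ that has learned to reach state $y$. Some episodes end at $y$, and the next goal is sometimes $y+1$. The low level then learns the last step toward $y+1$. Episodes also end at earlier states, which lets it learn the earlier steps. Our main result shows that this mechanism survives stochastic transitions, misleading initial values and simultaneous learning at the high level.

**Assumption 1.** The set $\Omega$ contains all $n$ state goals, $0<\epsilon\le1/(2H)$, and all initial table entries lie in $[0,1]$.

Fix a time interval $I=\{s,\dots,s+T-1\}$ and a reference MDP, which may depend on $\mathcal F_s$. Set

$$B=\frac{2GmH}{\epsilon\eta},\qquad\mathcal E=\mathbb E\sum_{t\in I}e_t.$$

We call a nonnegative process $X_t$ *negligible* if there is a constant $c\ge1$, depending only on $\beta$, such that for all $\delta\in(0,1/2]$ and $\alpha\le(\delta/B)^c$,

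$$\mathbb E\sum_{t\in I}X_t\le\delta T+(B/\delta)^c\,(1/\alpha+\mathcal E).$$

**Proposition 2.** *Under Assumption 1, the following processes are negligible:*

$$\ell_t=\max_\omega\big(v^{*,\omega}(x_t)-V_t^\omega\big)_+,\qquad\mu_t=\mathbf 1\{g_t^{\omega_t}\notin\mathcal A_\eta(x_t,\omega_t)\}.$$

**Proof sketch.** The details are in Appendix B.2. We construct a lower bound for the tables, called a certificate, which rises in fixed increments. A state is *open* if more updates there would raise the certificate. The certificate can rise only polynomially many times between restarts, so open states are rarely visited.

A potential argument shows that a state whose goal has high estimated values is visited often. Hence the goals of open states have low estimated values. The certificate then shows that no policy reaches an open state quickly, and so the estimates at the current state cannot be much too low. A second potential bounds overestimation. □

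**Theorem 1.** *For each $\beta\in[0,1)$ there is a constant $c$ with the following property. Suppose that Assumption 1 holds, $\eta\in(0,1]$, $\delta\in(0,1/2]$ and $\alpha\le(\delta/B)^c$. Then, in every environment and on every interval $I$, feudal Q-learning satisfies*

$$\mathbb E\sum_{t\in I}\big(v_\eta(x_t)-r_t\big)\le\Big(\frac{2\epsilon H}{1-\beta}+\delta\Big)T+\Big(\frac B\delta\Big)^c\Big(\frac{\ln(s+3)}\alpha+\mathcal E\Big).$$

**Proof sketch.** The details are in Appendix B.3. We build a second certificate for the high level, treating low-level mistakes as perturbations of (1). The state goals also explore the open states of this certificate. Thus $\max_\omega q^h(x_t,\omega)$ is usually almost as large as $v_\eta(x_t)$. Summing the high-level updates shows that the rewards collected are almost as large as these estimates. □

**Corollary 1.** *Consider feudal Q-learning under Assumption 1.*

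1. *In a CNE, with the limit MDP as reference and $\alpha$ as in Theorem 1,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(v_\eta(x_t)-r_t\big)\le\frac{2\epsilon H}{1-\beta}+\delta.$$
2. *Suppose that $\Omega$ contains the task goal and $\beta=0$. For every $\zeta\in(0,1)$ there are a number $C$, polynomial in $G,m,H,1/\zeta$, and parameters $\epsilon,\alpha\ge1/C$ depending only on these quantities, such that*
$$\frac1T\,\mathbb E\sum_{t\in I}\big(v^*(x_t)-r_t\big)\le\zeta\qquad\text{whenever }T\ge C\ln(s+3)\text{ and }\mathcal E\le T/C.$$

**Proof.** In the first case, $\mathcal E/T\to0$. In the second, take $\epsilon=\eta=\zeta/(8H)$, $\delta=\zeta/8$ and $\alpha=(\delta/B)^c$, and use Proposition 1. □

### 4.3. Counterexamples

**Theorem 2.** *Let $k\ge2$ and let ties be broken uniformly. In each setting below, there are a deterministic stationary MDP and initial tables in $[0,1]$ such that the stated value bound holds in every state, while*

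$$\mathbb E\,r_t\le(t+1)(11/12)^{k-1}\qquad\text{for all }t,\ \epsilon,\ \alpha.$$

1. ***Too few goals.*** *Here $n>k$, $m\le n$, $H=k$ and $\beta=0$. The set $\Omega$ consists of the task goal and any prescribed family of at most $n-k$ goals with rewards of the form $f_\omega(x)+\tilde f_\omega(x')$. The value bound is $v^*\ge1/4$.*
2. ***Fixed durations.*** *Here $n=4k-1$, $m=2$, $H=2k$ and $\beta=0$. The set $\Omega$ consists of the task goal and all state goals, but each episode lasts exactly $H$ steps. The value bound is $v^*\ge1/(32k)$.*
3. ***Large high-level discount.*** *Here $n=2k$, $m=3$, $H=2$ and $\beta=1-1/n$. The set $\Omega$ consists of all state goals. The value bound is $v_{1/4}\ge1/4$.*

**Proof sketch.** Each MDP contains a lock along which every step fails with constant probability. The constructions are in Appendix B.4. □

### 4.4. Discussion

The lock and Corollary 1 give an exponential separation between flat and feudal ε-greedy Q-learning. The corollary also places no condition on the environment before time $s$. Once the dynamics settle, the agent recovers in a time that is polynomial in the problem size and logarithmic in the length of its past.

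Geometric stopping has been viewed as a drawback of the model in [2], because episodes can be long [12]. Theorem 2 shows its use: it lets one goal take over at any state that another goal reaches.

The first counterexample covers directional goals, which reward progress along coordinates of a state embedding. Within that class, a polynomial guarantee for all MDPs and all initial tables needs $n-O(\log n)$ goals. The third counterexample shows that the exponent in Theorem 1 cannot be independent of $\beta$.

## 5. Non-stationary features

Now let $\mathcal X$ be any standard Borel space. The environment is stationary, and $P(\cdot\mid x,a)$ denotes the joint law of the reward and the next state.

A *model* $u$ consists of a measurable encoder $\phi_u:\mathcal X\to\{1,\dots,n\}$ and distributions $p_u(\cdot\mid z,a)$ for the reward and next state. Thus $n$ now counts codes. The prediction error of the model is

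$$\mathrm{err}_u(x,a)=\mathrm{TV}\big(P(\cdot\mid x,a),\,p_u(\cdot\mid\phi_u(x),a)\big).$$

Time is divided into deterministic blocks. At the start of each block, a model is chosen from the history. Let $u_t$ be the model in use at time $t$.

**Assumption 2.** Feudal Q-learning runs on the codes $z_t=\phi_{u_t}(x_t)$, with one goal per code and the task goal. Moreover, $\beta=0$, $0<\epsilon\le1/(2H)$, and all initial entries lie in $[0,1]$.

This is unregularized linear Q-learning on learned one-hot features. The tables are kept when the encoder changes. The distributions $p_u$ serve only to select the encoder.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that Assumption 2 holds and $\delta\in(0,1/2]$. Set $C=(nmH/(\epsilon\delta))^c$ and let $\alpha\le1/C$. Write $\mathcal R_T=\mathbb E\sum_{t<T}(v^*(x_t)-r_t)$.*

1. *For any rule for choosing the models, if $J$ blocks meet the first $T$ steps, then*
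$$\mathcal R_T\le(2\epsilon H+\delta)T+C\Big(\frac{J\ln(T+3)}\alpha+\mathbb E\sum_{t<T}\mathrm{err}_{u_t}(x_t,a_t)\Big).$$
2. *Let $\mathcal U$ be a finite class containing a model whose error is identically zero. Suppose that at each time $j^2$, $j\ge0$, the agent chooses a model in $\mathcal U$ that maximizes the likelihood of its past transitions. Then*
$$\mathcal R_T\le(2\epsilon H+\delta)T+C\sqrt T\Big(\frac{\ln(T+3)}\alpha+\sqrt{\ln|\mathcal U|}\Big).$$

**Proof sketch.** The details are in Appendices B.5 and C. Within a block, we apply Theorem 1 to the MDP that the model induces on codes. The hierarchy visits every code that this MDP makes easy to reach. Any model error that hides a better policy therefore appears as prediction error on the agent's own trajectory. Maximum likelihood keeps the total of these errors small. □

### 5.1. Discussion

The representation theorem of [2] fixes the data distribution in order to exclude feedback between features and values. Theorem 3 allows this feedback: the encoder determines the values and goals, these determine the data, and the data determine the next encoder. It needs no coverage, regularization or convergence of the features, and it compares the agent with the true optimal value. In exchange, the features are discrete, and the second part assumes a correctly specified class and exact likelihood maximization.

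## 6. Conclusion

With a goal for every state, geometric episodes and a fixed high-level discount, feudal Q-learning with small constant parameters explores in polynomial time. It tolerates drifting dynamics. With the task goal and zero high-level discount, it also tolerates discrete features learned from its own data.

Our guarantees concern expected average reward, and we do not claim that the tables converge. We have made no attempt to reduce the degree of the polynomials. Sharp rates, deeper hierarchies and continuous features remain open.

## Appendix A. Stochastic approximation

We prove a one-sided bound for asynchronous updates that needs no visitation assumption.

Let $\mathcal Z$ be a set of $N$ entries and let $(\mathcal H_k)$ be a filtration. In round $k$, the nonnegative table $Q_k$ and the selected entry $z_k$ are $\mathcal H_k$-measurable. That entry is updated toward $Y_k(Q_k)$, where

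$$Y_k(q)=R_k+\lambda\max_{z\in\mathcal Z_k}q(z).$$

Here $\lambda\in[0,1]$, while $R_k\ge0$ and the nonempty set $\mathcal Z_k\subseteq\mathcal Z$ are $\mathcal H_{k+1}$-measurable.

Let $\mathsf L:[0,1]^{\mathcal Z}\to(-\infty,1]^{\mathcal Z}$ be monotone and $\mathcal H_0$-measurable. Assume that, for some adapted $d_k\ge0$ and all $q\in[0,1]^{\mathcal Z}$,

$$\mathbb E[Y_k(q)\mid\mathcal H_k]\ge(\mathsf Lq)(z_k)-d_k,\qquad\mathbb E[Y_k(q)^2\mid\mathcal H_k]\le2.\tag{A.1}$$

Fix $\kappa\in(0,1/4]$ and an integer $W\ge1$. Set $M=\lceil\alpha^{-1}\ln(1/\kappa)\rceil$, so that $M\le1/(\alpha\kappa)$. Divide the rounds into *windows* of length $W$, and define the *certificate* $\underline q_k$ as follows.

- At the start of each window, set $\underline q=0$ and begin a new *epoch*.
- Call an entry $z$ *open* if $(\mathsf L\underline q)(z)\ge\underline q(z)+4\kappa$.
- Once an open entry $z$ has been selected $M$ times in the current epoch, increase $\underline q(z)$ by $\kappa$ and begin a new epoch with the next round.

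Thus $\underline q_k$ is determined by $\mathsf L$ and $z_0,\dots,z_{k-1}$. Its entries never exceed $1-3\kappa$, so each window has at most $N/\kappa$ epochs. Define the *deficit*

$$\psi_k=\|(\underline q_k-Q_k)_+\|_\infty\le1.$$

**Lemma 1.** *For every deterministic $T$ and every random $K\le T$,*

$$\mathbb E\sum_{k<K}\psi_k\le\alpha W\,\mathbb E\sum_{k<K}d_k+TNWe^{-\kappa^2/\alpha}.$$

**Proof.** Consider one window and number its rounds from zero. Let $\xi_k=Y_k(\underline q_k)-\mathbb E[Y_k(\underline q_k)\mid\mathcal H_k]$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, (A.1) gives

$$\mathbb E[e^{-\theta\xi_k}\mid\mathcal H_k]\le e^{\theta^2}\qquad(\theta\ge0).$$

Fix an entry $z$ and an integer $0\le i<W$. For $1\le l\le M$, give weight $\alpha(1-\alpha)^{M-l}$ to the round of the $(i+l)$-th selection of $z$ in the window. Give all other rounds weight zero. These weights $w_j$ are adapted, and $\sum_jw_j^2\le\alpha$. The exponential Markov inequality with parameter $\kappa/\alpha$ gives

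$$\mathbb P\Big(\sum_jw_j\xi_j<-2\kappa\Big)\le e^{-\kappa^2/\alpha}.$$

Suppose that none of these $NW$ events occurs, and let $D_k=\sum_{j<k}d_j$. We show by induction that $Q_k\ge\underline q_k-\alpha D_k$.

The claim is clear for an entry with $\underline q_k(z)=0$. Otherwise, consider the epoch that ended with the latest increase at $z$. By monotonicity, $(\mathsf L\underline q_j)(z)\ge\underline q_k(z)+3\kappa$ for all rounds $j<k$ from the start of that epoch onward. These rounds include the last $M$ selections of $z$ before $k$. Using their weights, nonnegativity of the table and the induction hypothesis, we obtain

$$Q_k(z)\ge\sum_jw_jY_j(Q_j)\ge\sum_jw_j\big(\underline q_k(z)+3\kappa+\xi_j-d_j-\alpha D_j\big).$$

We have $\sum_jw_j\ge1-\kappa$ and $\underline q_k(z)+3\kappa\le1$. The first three terms therefore contribute at least $\underline q_k(z)$.

In $\sum_jw_j(d_j+\alpha D_j)$, the coefficient of $d_i$ is $w_i+\alpha\sum_{j>i}w_j$. It is at most $\alpha$ if $w_i=0$. If $w_i>0$ and $l$ selections follow round $i$, it equals $\alpha(1-\alpha)^l+\alpha(1-(1-\alpha)^l)=\alpha$. This completes the induction.

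Hence $\psi_k\le\alpha D_k$ throughout the window, except with probability $NWe^{-\kappa^2/\alpha}$. Summing over rounds and windows proves the lemma. □

## Appendix B. Detailed proofs

### B.1. Exploration lemmas

In B.1–B.3, Assumption 1 holds. We may assume $\alpha\le\epsilon/2$, so that $(1-\epsilon)(1-\alpha)^2\ge\gamma$. We use the bounds

$$B\ge4GmH^2\ge32,\qquad B\ge2GH/\epsilon,\qquad B\ge1/\eta,\qquad B^2\ge GmH/\epsilon^2.$$

By rescaling $\delta$, negligibility is preserved under sums and under multiplication by a fixed power of $B$. If $X_t^2$ is negligible, then so is $X_t$, because $X_t\le\theta+X_t^2/\theta$ for every $\theta>0$.

The first lemma says that high estimates for a state goal force visits to that state. It holds in every environment.

**Lemma 2.** *For every state $y$ and all bounded $(\mathcal F_t)$-stopping times $\sigma\le\sigma'$,*

$$\mathbb E\Big[\sum_{\sigma\le t<\sigma'}(V_t^y)^2\;\Big|\;\mathcal F_\sigma\Big]\le\frac{B^2}\alpha+B\,\mathbb E\Big[\sum_{\sigma\le t<\sigma'}\mathbf 1\{x_t=y\}\;\Big|\;\mathcal F_\sigma\Big].$$

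**Proof.** Let $\chi_t=\mathbf 1\{\omega_t=y\}$, with $\chi_{-1}=0$. Define

$$\Phi_t=\frac1\alpha\sum_{x,a}q_t^y(x,a)^2-(1-\epsilon)\gamma\chi_{t-1}(V_t^y)^2.$$

Low-level entries stay in $[0,1]$, so $0\le\Phi_t\le nm/\alpha$.

Suppose that $\chi_t=1$, and let $Y\in[0,1]$ be the target of the update. An update retains at least a fraction $1-\alpha$ of each entry. Hence $\max_aq_t^y(x_{t+1},a)\le V_{t+1}^y/(1-\alpha)$, and

$$\begin{aligned}Y^2&\le2(1-\gamma)\mathbf 1\{x_{t+1}=y\}+\frac{\gamma^2(V_{t+1}^y)^2}{(1-\alpha)^2}\\&\le\mathbf 1\{x_{t+1}=y\}+(1-\epsilon)\gamma(V_{t+1}^y)^2.\end{aligned}$$

By convexity, the square of the updated entry increases by at most $\alpha(Y^2-q_t^y(x_t,a_t)^2)$. For either value of $\chi_t$, we therefore have

$$\Phi_{t+1}-\Phi_t\le\mathbf 1\{x_{t+1}=y\}-\chi_tq_t^y(x_t,a_t)^2+(1-\epsilon)\gamma\chi_{t-1}(V_t^y)^2.$$

Geometric stopping gives $\mathbb E[\chi_t\mid\mathcal F_t]\ge\gamma\chi_{t-1}+\epsilon/(GH)$. Given the goal, the action is greedy with probability at least $1-\epsilon$. Thus

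$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le\mathbb P(x_{t+1}=y\mid\mathcal F_t)-(V_t^y)^2/B.$$

Sum from $\sigma$ to $\sigma'-1$. Shifting the visit count by one step costs at most one, and $nm/\alpha+1\le B/\alpha$. □

We will apply Appendix A to each level, starting at time $s$. At the low level, the entries are triples $(\omega,x,a)$ and the rounds are time steps. At the high level, the entries are pairs $(x,\omega)$ and the rounds are the episodes that begin at or after $s$. In both cases $N\le B^2$, and the number $K$ of rounds beginning in $I$ is at most $T$.

For either level, consider the certificate that results from the rounds begun before time $t$. Let $O_t$ be the set of states at which it has an open entry. This set is $\mathcal F_t$-measurable. Define

$$\Lambda_t=\sum_{y\in O_t}\big(\mathbf 1\{x_t=y\}+V_t^y\big).$$

**Lemma 3.** *Suppose that one of the levels satisfies (A.1) with an $\mathcal F_s$-measurable operator. Let $W=\lceil B^6/(\alpha\kappa^4)\rceil$ and $\alpha\le(\kappa/B)^9$. Then*

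$$\mathbb E\sum_{t\in I}\Lambda_t\le B\kappa T+\frac{B^6}{\alpha\kappa^3},\qquad\mathbb E\sum_{k<K}\psi_k\le\kappa T+\frac{2B^6}{\kappa^4}\,\mathbb E\sum_{k<K}d_k.$$

**Proof.** The epochs divide $I$, at stopping times, into at most $(T/W+1)B^2/\kappa$ intervals. Consider one of them, $[\sigma,\sigma')$, and condition on $\mathcal F_\sigma$. The set $O_t$ is constant on this interval.

Fix $y\in O_\sigma$ and an open entry at $y$. Each visit to $y$ selects this entry with conditional probability at least $\epsilon^2/(GmH)\ge B^{-2}$. The entry is selected at most $M$ times in the epoch. So the expected number of visits is at most $B^2/(\alpha\kappa)$.

By Lemma 2, the expected sum of $\mathbf 1\{x_t=y\}+(V_t^y)^2$ over the interval is at most $3B^3/(\alpha\kappa)$. Summing over states and epochs, with $3n\le B$, gives

$$\mathbb E\sum_{t\in I}\sum_{y\in O_t}\big(\mathbf 1\{x_t=y\}+(V_t^y)^2\big)\le\Big(\frac TW+1\Big)\frac{B^6}{\alpha\kappa^2}\le\kappa^2T+\frac{B^6}{\alpha\kappa^2}.$$

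The first claim follows from $V\le\kappa+V^2/\kappa$.

For the second claim, $\alpha W\le2B^6/\kappa^4$. Since $e^{-y}\le2/y^2$ for $y>0$, we also have $NWe^{-\kappa^2/\alpha}\le4B^8\alpha/\kappa^8\le\kappa$. Now apply Lemma 1. □

For $O\subseteq\mathcal X$, let $\tau_O$ be the first hitting time of $O$ in the reference MDP. Define

$$h_O(x)=\max_\pi\mathbb E_\pi[\gamma^{\tau_O}\mid x_0=x].$$

Then $h_O=1$ on $O$, and $\gamma P_ah_O\le h_O$ everywhere for every $a$.

### B.2. Proof of Proposition 2

**Underestimation.** At the low level, let $\mathsf L$ apply the Bellman optimality operator of each goal to that goal's table. Then (A.1) holds with $\mathcal H_k=\mathcal G_{s+k}$ and $d_k=e_{s+k}$.

Fix $t$, let $O=O_t$, and set $U^\omega(x)=\max_a\underline q_{t-s}(\omega,x,a)$. Write $r^\omega(x,a)$ for the mean goal reward in the reference MDP. No entry outside $O$ is open, so

$$U^\omega(x)\ge(1-\gamma)r^\omega(x,a)+\gamma P_aU^\omega(x)-4\kappa\qquad(x\notin O,\ a\in\mathcal A).\tag{B.1}$$

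The function $D=v^{*,\omega}-U^\omega-h_O$ is nonpositive on $O$. Outside $O$, applying (B.1) to an optimal action gives $D(x)\le\gamma\max D+4\kappa$. Hence

$$v^{*,\omega}-U^\omega\le h_O+4\kappa H.\tag{B.2}$$

Next let $x\notin O$ and $y\in O$. Iterate (B.1) for goal $y$ until $\tau_O$, along a policy $\pi$ attaining $h_O$. Discarding nonnegative terms gives

$$U^y(x)\ge(1-\gamma)\,\mathbb E_\pi\big[\gamma^{\tau_O}\mathbf 1\{x_{\tau_O}=y\}\mid x_0=x\big]-4\kappa H.$$

Summing over $y\in O$, we find that for every $x$,

$$h_O(x)\le\mathbf 1\{x\in O\}+H\sum_{y\in O}\big(U^y(x)+4\kappa H\big).\tag{B.3}$$

Since $U^\omega(x_t)\le V_t^\omega+\psi_{t-s}$, inequalities (B.2) and (B.3) give $\ell_t\le B(\psi_{t-s}+\Lambda_t+\kappa)$. By Lemma 3,

$$\mathbb E\sum_{t\in I}\ell_t\le2B^2\kappa T+2B^7\kappa^{-4}(1/\alpha+\mathcal E).$$

Taking $\kappa=\delta/(2B^2)$ shows that $\ell_t$ is negligible.

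**Overestimation.** Define

$$o_t^\omega=\big(q_t^\omega-q^{*,\omega}\big)_+(x_t,g_t^\omega),\qquad o_t=o_t^{\omega_t},\qquad S_t=\sum_{\omega,x,a}\big(q_t^\omega-q^{*,\omega}\big)_+^2(x,a).$$

Let $Y$ be the low-level target at time $t$, and write $\omega=\omega_t$. An update changes an entry by at most $\alpha$, so

$$\max_aq_t^\omega(x_{t+1},a)-v^{*,\omega}(x_{t+1})\le o_{t+1}^\omega+\alpha.$$

Consequently,

$$\mathbb E[Y\mid\mathcal G_t]-q^{*,\omega}(x_t,a_t)\le\gamma\,\mathbb E[o_{t+1}^\omega\mid\mathcal G_t]+\alpha+e_t.$$

The function $f(z)=z_+^2$ is convex, nondecreasing and $2$-Lipschitz on $(-\infty,1]$. Its derivative is $2$-Lipschitz, so $\mathbb Ef(Z)\le f(\mathbb EZ)+\operatorname{Var}Z$. Applying these facts to the updated entry gives

$$\frac{\mathbb E[S_{t+1}-S_t\mid\mathcal G_t]}\alpha\le\gamma^2\,\mathbb E[(o_{t+1}^{\omega_t})^2\mid\mathcal G_t]-\big(q_t^{\omega_t}-q^{*,\omega_t}\big)_+^2(x_t,a_t)+3\alpha+2e_t.$$

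The subtracted term has expectation at least $(1-\epsilon)\mathbb Eo_t^2$. The episode continues with probability $\gamma$, so $\gamma\,\mathbb E(o_{t+1}^{\omega_t})^2\le\mathbb Eo_{t+1}^2$. Summing over $I$ yields

$$(1-\epsilon-\gamma)\,\mathbb E\sum_{t\in I}o_t^2\le B^2/\alpha+1+3\alpha T+2\mathcal E.$$

Since $1-\epsilon-\gamma\ge1/(2H)$, the process $o_t^2$ is negligible, and hence so is $o_t$.

Finally, $v^{*,\omega_t}(x_t)-q^{*,\omega_t}(x_t,g_t^{\omega_t})\le\ell_t+o_t$. Thus $\mu_t\le(\ell_t+o_t)/\eta$ is negligible. □

### B.3. Proof of Theorem 1

Let $t_0<t_1<\cdots$ be the starting times of the episodes that begin at or after $s$. Let $Q_k$ be the high-level table used to choose the goal at $t_k$, and let $\mathcal H_k$ be the history up to and including that choice. Write

$$z_k=(x_{t_k},\omega_{t_k}),\qquad V_k^h=\max_\omega Q_k(x_{t_k},\omega),\qquad R_k=(1-\beta)(1-\gamma)\sum_{t_k\le t<t_{k+1}}r_t.$$

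The target is $Y_k(q)=R_k+\beta\max_\omega q(x_{t_{k+1}},\omega)$.

**Step 1: the high level satisfies (A.1).** Fix a $[0,1]$-valued table $q$. Let $w=\max_\omega q(\cdot,\omega)$ and $A=(\mathsf L_\eta q)(\cdot,\omega_{t_k})$. The minimization in (1) is a $\gamma$-discounted control problem, with Bellman equation

$$A(x)=\min_{a\in\mathcal A_\eta(x,\omega_{t_k})}\Big\{(1-\beta)(1-\gamma)r(x,a)+P_a\big(\gamma A+(1-\gamma)\beta w\big)(x)\Big\}.$$

For $t$ in episode $k$, set

$$Z_t=(1-\beta)(1-\gamma)r_t+(1-b_{t+1})A(x_{t+1})+b_{t+1}\beta w(x_{t+1}).$$

Then $Y_k(q)-A(x_{t_k})=\sum_{t_k\le t<t_{k+1}}(Z_t-A(x_t))$. The Bellman equation, together with $Z_t\ge0$ and $A\le1$, gives

$$\mathbb E[Z_t-A(x_t)\mid\mathcal G_t]\ge-e_t-\mathbf 1\{a_t\notin\mathcal A_\eta(x_t,\omega_t)\}.$$

An episode contains at most $\epsilon H$ exploratory actions in expectation. The first part of (A.1) therefore holds with

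$$\mathsf L=\mathsf L_\eta-\epsilon H,\qquad d_k=\mathbb E\Big[\sum_{t_k\le t<t_{k+1}}(e_t+\mu_t)\;\Big|\;\mathcal H_k\Big].$$

The second part follows from convexity and $\mathbb E[((1-\gamma)\tau)^2]=1+\gamma$. The last episode extends beyond $I$ by at most $H$ steps in expectation, so

$$\mathbb E\sum_{k<K}d_k\le\mathcal E+\mathbb E\sum_{t\in I}\mu_t+3H.\tag{B.4}$$

**Step 2: the high-level estimates are large.** From now on, $O_t$, $\Lambda_t$ and $\psi_k$ refer to the high-level certificate. Fix $k$, and let $O=O_{t_k}$ and $w=\max_\omega\underline q_k(\cdot,\omega)$.

Set $p=2/(1-\beta)$, $\bar\gamma=\gamma+(1-\gamma)\beta$ and $\tilde h=h_O^{1/p}$. Since $\gamma\ge1/2$,

$$\bar\gamma\le e^{-2(1-\gamma)/p}\le\gamma^{1/p}.$$

Jensen's inequality then gives $\bar\gamma P_a\tilde h\le\tilde h$. For $\beta>0$ and every stationary policy $\pi$ started at $x$, it follows that

$$\beta\,\mathbb E_\pi\tilde h(x_\tau)\le\beta\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\bar\gamma^{-j}\,\tilde h(x)=\tilde h(x).$$

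The inequality between the outer terms also holds for $\beta=0$.

For $x\notin O$, choose a goal $\omega$ attaining $v_\eta(x)$ and a policy $\pi$ attaining $(\mathsf L_\eta\underline q_k)(x,\omega)$. The entry $(x,\omega)$ is not open, so

$$v_\eta(x)-w(x)\le\beta\,\mathbb E_\pi(v_\eta-w)(x_\tau)+\epsilon H+4\kappa.$$

Thus $D=v_\eta-w-\tilde h$ is nonpositive on $O$ and is at most $\beta\max D+\epsilon H+4\kappa$ elsewhere. For any $\theta\in(0,1)$, we have $\tilde h\le\theta+\theta^{-p}h_O$. Hence

$$v_\eta-w\le\frac{\epsilon H}{1-\beta}+2p\kappa+\theta+\theta^{-p}h_O.\tag{B.5}$$

Evaluating the state goals along a policy attaining $h_O$ gives $h_O(x)\le\mathbf 1\{x\in O\}+H\sum_{y\in O}v^{*,y}(x)$. Therefore

$$h_{O_t}(x_t)\le B(\Lambda_t+\ell_t).\tag{B.6}$$

Define

$$\ell^h_{t_k}=\Big(v_\eta(x_{t_k})-V_k^h-\frac{\epsilon H}{1-\beta}\Big)_+,$$

and set $\ell_t^h=0$ at all other times. Combining (B.4)–(B.6) with Lemma 3 gives

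$$\begin{aligned}\mathbb E\sum_{t\in I}\ell_t^h\le{}&\big(\kappa+2p\kappa+\theta+\theta^{-p}B^2\kappa\big)T+\frac{\theta^{-p}B^7}{\alpha\kappa^3}\\&+\theta^{-p}B\,\mathbb E\sum_{t\in I}\ell_t+\frac{2B^6}{\kappa^4}\Big(\mathcal E+\mathbb E\sum_{t\in I}\mu_t+3H\Big).\end{aligned}$$

Take $\theta=\delta/8$ and $\kappa=\theta^{p+1}/(pB^2)$. The first term is then at most $\delta T/2$. Apply Proposition 2 with accuracy $\delta\kappa^4/(8B^6)$. The parts of the sums of $\ell_t$ and $\mu_t$ that are linear in $T$ contribute at most another $\delta T/2$.

All remaining coefficients, and the reciprocals of all required bounds on $\alpha$, are at most a power of $B/\delta$ that depends only on $\beta$. Hence $\ell_t^h$ is negligible. The two levels use different certificates and window lengths in this argument, but the same learning rate.

**Step 3: the rewards match the estimates.** We may assume $2\epsilon<1-\beta$, since otherwise the theorem is trivial. Let $\Sigma_k$ be the sum of the entries of $Q_k$. Summing the updates gives

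$$\sum_{k<K}Y_k(Q_k)=\sum_{k<K}Q_k(z_k)+\frac{\Sigma_K-\Sigma_0}\alpha.$$

We have

$$Y_k(Q_k)\le R_k+\frac{\beta V_{k+1}^h}{1-\alpha}\le R_k+(\beta+\epsilon)V_{k+1}^h,$$

and $(\beta+\epsilon)V_K^h\le\Sigma_K/\alpha$. Each goal is greedy with probability at least $1-\epsilon$. It follows that

$$\mathbb E\sum_{k<K}R_k\ge(1-\beta-2\epsilon)\,\mathbb E\sum_{k<K}V_k^h-\frac{\mathbb E\Sigma_0}\alpha.\tag{B.7}$$

Because $0\le v_\eta\le1$ and $H\ge2$,

$$\Big(1-\frac{2\epsilon}{1-\beta}\Big)V_k^h\ge\min\{V_k^h,v_\eta(x_{t_k})\}-\frac{2\epsilon}{1-\beta}\ge v_\eta(x_{t_k})-\ell_{t_k}^h-\frac{2\epsilon H}{1-\beta}.$$

The coins are fresh, so

$$H\,\mathbb E\sum_{k<K}v_\eta(x_{t_k})\ge\mathbb E\sum_{t\in I}v_\eta(x_t),\qquad H\,\mathbb EK\le T+H.$$

Divide (B.7) by $(1-\beta)(1-\gamma)$, and allow $H$ for the rewards of the last episode that fall outside $I$. We obtain

$$\mathbb E\sum_{t\in I}\big(v_\eta(x_t)-r_t\big)\le\frac{2\epsilon H}{1-\beta}(T+H)+H\,\mathbb E\sum_{t\in I}\ell_t^h+H+\frac{H\,\mathbb E\Sigma_0}{\alpha(1-\beta)}.$$

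It remains to bound $\Sigma_0$. Each high-level target is at most a convex combination of $(1-\gamma)\tau$ and an existing entry. So the entries of $Q_0$ are bounded by the maximum of $1$ and the values of $(1-\gamma)\tau$ in the first $s$ episodes of the run. Each such value is stochastically dominated by one plus a standard exponential variable. Thus $\mathbb E\Sigma_0\le3nG\ln(s+3)$. Since $H\ell_t^h$ is negligible, the theorem follows. □

### B.4. Proof of Theorem 2

The high-level table and the table of the task goal, if present, start at zero. Call a goal *trained* if its table starts at $q^{*,\omega}$. In a deterministic MDP, a trained table never changes.

**Part 1.** Choose a set of $n-k$ *hub* states that contains a maximizer of $\tilde f_\omega+\gamma f_\omega$ for each prescribed goal. Label the other states $1,\dots,k$. For each hub, include an action that jumps to it from anywhere. One further action, *forward*, moves from any hub to $1$ and from $i$ to $\min(i+1,k)$. Transitions into $k$ have reward one, and all others have reward zero. The agent starts at a hub. Then $v^*\ge\gamma^{k-1}\ge1/4$.

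Let the prescribed goals be trained. The return of a path for goal $\omega$ is

$$(1-\gamma)\Big(f_\omega(x_0)+\sum_{i\ge0}\gamma^i(\tilde f_\omega+\gamma f_\omega)(x_{i+1})\Big).$$

Hence some jump is optimal in every state. Until the first task reward, every goal therefore plays *forward* with conditional probability at most $1/2$. That reward requires $k$ consecutive forward steps, so $\mathbb Er_t\le(t+1)2^{-k}$.

**Part 2.** The states are the initial state $0^+$ and the states $i^+,i^-$ for $1\le i\le2k-1$. For $i<2k-1$, the action *forward* moves from $i^+$ to $(i+1)^+$, and every other transition from layer $i$ leads to $(i+1)^-$. The last layer returns to $0^+$. Only arrival at $(2k-1)^+$ is rewarded, with reward one. Thus $v^*\ge(1-\gamma)\gamma^{4k}\ge1/(32k)$. Every episode starts at $0^+$.

Let the tables of the goals $i^+$ with $i\ge k$ start at zero, and let the other state goals be trained.

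A goal that starts with a zero table keeps it until one of its own episodes reaches $k^+$. This has probability $2^{-k}$ per episode. For a trained goal, leaving the positive states is optimal at each $i^+$ with $k-1\le i\le2k-2$. Such a goal reaches the task reward with probability at most $2^{-k}$ per episode. A union bound over episodes gives $\mathbb Er_t\le(t+1)2^{-k}$.

**Part 3.** Use the lock of Section 4.2, with all goals trained. From $x<n$, a policy whose actions are $1/4$-optimal for goal $x+1$ moves to $x+1$ and remains there. Hence $v_{1/4}(n)=1$ and $v_{1/4}(x)\ge\beta v_{1/4}(x+1)$. This gives $v_{1/4}\ge\beta^{n-1}\ge1/4$.

Until the first reward, new goals are chosen uniformly. At a state $x>k$, a new goal $y\le k$ is therefore drawn with probability at least $1/4$. Its unique greedy action is *reset*, which is played with probability at least $1/3$. The last $k-1$ actions leading to the first reward are all taken at states above $k$, and none of them is a reset. Thus $\mathbb Er_t\le(t+1)(11/12)^{k-1}$. □

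### B.5. Proof of Theorem 3, part 1

Fix a block $I$, truncated at $T$. Let $s$ be its first time and let $u$ be its model. As reference, take the MDP on codes in which $(r,x')$ is drawn from $p_u(\cdot\mid z,a)$ and the next code is $\phi_u(x')$. This reference is $\mathcal F_s$-measurable. Write $\hat v$ for its optimal value and $\hat P$ for its transitions.

Define

$$f(x)=\max_a\mathrm{err}_u(x,a),\qquad\mathcal D=\mathbb E\sum_{t\in I}f(x_t).$$

Every action has conditional probability at least $\epsilon/m$, so

$$\mathcal D\le\frac m\epsilon\,\mathbb E\sum_{t\in I}\mathrm{err}_u(x_t,a_t).\tag{B.8}$$

Except at the last step of the block, $e_t\le2f(x_t)$. Hence $\mathcal E\le2\mathcal D+2$.

Below, $C'$ denotes a fixed power of $nmH/(\epsilon\delta)$, which may increase from line to line. Apply Theorem 1 with accuracy $\delta/4$ and $\eta=\delta/(4H)$. With Proposition 1, this gives

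$$\mathbb E\sum_{t\in I}\big(\hat v(z_t)-r_t\big)\le(2\epsilon H+\delta/2)|I|+C'\Big(\frac{\ln(T+3)}\alpha+\mathcal D\Big).\tag{B.9}$$

It remains to bound $D(x)=v^*(x)-\hat v(\phi_u(x))$. Write $\mathbb E_{z,a}$ for expectation under $p_u(\cdot\mid z,a)$, and set

$$\bar D(z)=\max_a\mathbb E_{z,a}D(x'),\qquad F(z)=\max_a\mathbb E_{z,a}f(x')\le1.$$

For $z=\phi_u(x)$ and an action $a$ that is optimal at $x$,

$$v^*(x)\le f(x)+\mathbb E_{z,a}\big[(1-\gamma)r+\gamma v^*(x')\big]\le f(x)+\hat v(z)+\gamma\bar D(z).$$

Thus $D(x)\le f(x)+\gamma\bar D(\phi_u(x))$, and consequently $\bar D\le F+\gamma\max_a\hat P_a\bar D$. Iterating in the reference MDP gives

$$\bar D(z)\le\max_\pi\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^iF(z_i)\;\Big|\;z_0=z\Big]\le F(z)+H\sum_yF(y)\,v^{*,y}(z).$$

For $\theta=\delta/(4nH)$, it follows that

$$D(x_t)\le f(x_t)+F(z_t)+nH(\ell_t+\theta)+\frac H\theta\sum_yF(y)(V_t^y)^2.$$

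The function $F$ is $\mathcal F_s$-measurable, so Lemma 2 gives

$$\mathbb E\sum_{t\in I}\sum_yF(y)(V_t^y)^2\le\frac{nB^2}\alpha+B\,\mathbb E\sum_{t\in I}F(z_t).$$

By exploration of actions and the definition of $f$,

$$\mathbb EF(z_t)\le\frac m\epsilon\,\mathbb E\big[\mathbb E_{z_t,a_t}f(x')\big]\le\frac m\epsilon\,\mathbb E\big[f(x_t)+f(x_{t+1})\big].$$

Hence $\mathbb E\sum_{t\in I}F(z_t)\le(m/\epsilon)(2\mathcal D+1)$. Applying Proposition 2 to $\ell_t$ with accuracy $\theta$, we conclude that

$$\mathbb E\sum_{t\in I}D(x_t)\le\frac{\delta|I|}2+C'(1/\alpha+\mathcal D).$$

Add this to (B.9), use (B.8), and sum over the blocks. □

## Appendix C. Feature updates by maximum likelihood

We prove part 2 of Theorem 3 by bounding the prediction error in part 1.

Let $u^*\in\mathcal U$ have zero error, and set $\lambda=\ln(|\mathcal U|T)$. For $u\in\mathcal U$, let $X_t^u=\mathrm{err}_u(x_t,a_t)^2$, and let $L_t^u$ be the likelihood ratio of $u$ to $u^*$ on transition $t$.

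Any two densities satisfy $\int\sqrt{pp'}\le\sqrt{1-\mathrm{TV}(p,p')^2}$. Therefore $\mathbb E[\sqrt{L_t^u}\mid\mathcal G_t]\le e^{-X_t^u/2}$. Also, $e^{-y}\le1-y/2$ on $[0,1]$. The following are thus nonnegative supermartingales in $s$, with initial value one:

$$\prod_{t<s}\sqrt{L_t^u}\,e^{X_t^u/2},\qquad\exp\sum_{1\le t<s}\Big(\tfrac12\mathbb E[X_t^u\mid\mathcal G_{t-1}]-X_t^u\Big).$$

By Ville's inequality, such a process ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Outside an event of probability $2/T$, all $2|\mathcal U|$ processes stay at or below $e^\lambda$.

A likelihood maximizer $u$ at time $s$ has $\prod_{t<s}L_t^u\ge1$. Outside the exceptional event, it therefore satisfies

$$\sum_{t<s}X_t^u\le2\lambda,\qquad\sum_{1\le t<s}\mathbb E[X_t^u\mid\mathcal G_{t-1}]\le6\lambda.$$

Let $\iota_t=(\phi_{u^*}(x_t),a_t)$, which takes at most $nm$ values. Define

$$\rho_u(\iota)=\mathbb E_{x'\sim p_{u^*}(\cdot\mid\iota)}\max_a\mathrm{err}_u(x',a).$$

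Exploration of actions and Jensen's inequality give $\mathbb E[X_t^u\mid\mathcal G_{t-1}]\ge(\epsilon/m)\rho_u(\iota_{t-1})^2$. Hence the model chosen at the start $s$ of a block satisfies

$$\sum_{i<s-1}\rho_{u_s}(\iota_i)^2\le6m\lambda/\epsilon.\tag{C.1}$$

At most $J\le\sqrt T+1$ blocks meet the first $T$ steps. Each has length at most $\nu=\lfloor2\sqrt T\rfloor+1$.

If $t$ is not the first time of its block, then $u_t$ is $\mathcal G_{t-1}$-measurable, and

$$\mathbb E[\mathrm{err}_{u_t}(x_t,a_t)\mid\mathcal G_{t-1}]\le\rho_{u_t}(\iota_{t-1}).$$

Suppose that time $t-1$ is the $j$-th occurrence of the value $\iota_{t-1}$. At least $j-\nu$ of these occurrences are counted in (C.1). For $j>\nu$, outside the exceptional event, we obtain

$$\rho_{u_t}(\iota_{t-1})\le\sqrt{\frac{6m\lambda}{\epsilon(j-\nu)}}.$$

Sum over occurrences, and apply Cauchy–Schwarz over the $nm$ possible values. Including the first times of the blocks and the exceptional event gives

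$$\mathbb E\sum_{t<T}\mathrm{err}_{u_t}(x_t,a_t)\le2+J+nm\nu+2\sqrt{\frac{6nm^2T\lambda}\epsilon}.$$

Substituting this into part 1 and increasing $c$ proves part 2. □
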